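# Finding Hardest-to-Round Cases on an Interval is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that finding the hardest-to-round case of a function on a given interval is NP-hard when the precision $p$ is part of the input. This holds for $x^n$, for each fixed $n\ge2$, and for every other fixed, efficiently computable $C^3$ function with a nonzero second derivative. The hard instances have at most $2^{(1/3+\varepsilon)p}$ inputs and ask for a chain of about $\lambda p$ identical bits after the rounding bit, for any $1/3<\lambda<5/12$. For $x^n$, both occurrences of $1/3$ are sharp. Checking that double rounding of $x^n$ is harmless on an interval is coNP-complete. Finally, assuming a weak form of the Lang–Waldschmidt conjecture and an unbounded exponent range, the worst case of $x^n$ over all inputs is NP-hard to find, under randomized reductions, when $n$ is given in binary.

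## 1 Introduction

This paper is about the cost of solving the Table Maker's Dilemma. We work in radix 2, with precision $p$ and an unbounded exponent range. In complexity statements $p$ is written in unary, so that one floating-point operation takes polynomial time. We use the following notation:

- $\mathrm{RN}_p$ is rounding to nearest, with ties to even. A *breakpoint* is the midpoint of two consecutive floating-point numbers.
- $\|t\|$ is the distance from $t$ to the nearest integer, and $\mathrm{ulp}(y)=2^{\lfloor\log_2|y|\rfloor-p+1}$.
- $d_p(y)=\|y/\mathrm{ulp}(y)-\frac12\|$ is the distance, in ulps, from $y$ to a breakpoint of its binade.
- $H_p(f,I)$ is the maximum of $-\log_2 d_p(f(x))$ over the floating-point numbers $x\in I$.

Up to an additive constant, $H_p(f,I)$ is the length of the chain of identical bits after the rounding bit in the worst case. It tells how many extra bits guarantee correct rounding on $I$.

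Kornerup, Lefèvre and Muller [1] proved that their algorithm LogPower, run in extended precision, rounds $x^n$ correctly in double precision for $3\le n\le145$. The error analysis is short. The costly ingredient is a table of worst cases, and they doubted that the result could be carried beyond $n=1000$.

All known ways of building such tables take time exponential in $p$. Lefèvre's method [2] cuts a binade into intervals of about $2^{p/3}$ inputs and treats each in polynomial time. Lattice reduction [3, 4, 5] handles longer intervals when only very long chains are sought, under a heuristic assumption. A quantum search is given in [6], and [7] is a survey. Stehlé [4] relates the problem to factoring, but we know of no NP-hardness result for a fixed function.

Call $f$ *admissible* if, on some interval, $f$ is $C^3$, $f''$ does not vanish, and $f,f',f''$ can be computed to any number of bits at dyadic points in polynomial time. Examples are $x^n$ and $x^{1/n}$ for $n\ge2$, $1/x$, $\exp$, $\log$ and $\sin$. Our main result, Theorem 4, is that computing $H_p(f,I)$ is NP-hard for every admissible $f$. Table 1 gives the outcome for integer powers.

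| Number of inputs in $I$ | $\lambda$ | Complexity |
|---|---|---|
| at most $2^{p/3}$ | any | polynomial |
| any | $\lambda<1/3$ | polynomial |
| at most $2^{(1/3+\varepsilon)p}$ | $1/3<\lambda<5/12$ | NP-complete |

*Table 1: Deciding whether $H_p(x^n,I)\ge\lambda p$, for $I\subset[1,2)$, fixed $n\ge2$, fixed rational $\lambda$ and fixed $\varepsilon>0$.*

The starting point is the theorem of Manders and Adleman [8] that finding a small solution of a quadratic congruence is NP-complete. It has been applied to lattice-point problems in which the geometric object is part of the input, for instance in [9]. Here the curve is fixed and we choose only $p$ and $I$, so the congruence has to be found inside the graph of $f$. We need the following variant, whose proof follows their idea.

**Theorem 1** (after [8]). *Let $M_0$ be a constant. Let $a_1,\dots,a_m$ be positive integers, $V=2\sum a_i$, and $t$ an integer with $|t|\le V/2$. One can compute in polynomial time an odd $M\ge M_0$, an integer $b\equiv1\pmod 8$ with $0<b<8M$, and integers $-2M\le s_1\le s_2\le2M$, such that the number of solutions of*
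$$s^2\equiv b\pmod{4M},\qquad s_1\le s\le s_2\tag{1}$$
*equals the number of $e\in\{\pm1\}^m$ with $\sum e_ia_i=t$. Moreover $\log M=O(m\log(mV))$.*

**Proof.** Let $\ell_i$ be the $i$-th odd prime, $P_i$ its least power that is at least $\max(4mV,M_0)$, and $M=\prod P_i$. Choose an integer $z_i$ not divisible by $\ell_i$ with $|z_i-P_ia_i/V|\le1$. Put
$$s_e=\nu M+\sum_i e_iz_iM/P_i ,$$
where $\nu\in\{0,1\}$ makes $s_e$ odd. This parity does not depend on $e$.

Modulo $P_i$, the number $s_e$ is the unit $e_iz_iM/P_i$. So the $s_e$ are distinct modulo $M$, and $b=s_e^2\bmod 8M$ does not depend on $e$. A unit has at most two square roots modulo $P_i$. Hence $s^2\equiv b\pmod{4M}$ exactly when $s$ is congruent to some $s_e$ modulo $2M$.

We have $|s_e/M-\nu-\sum e_ia_i/V|\le1/(4V)$. Let $s_1,\dots,s_2$ be the integers $s$ with $|s/M-\nu-t/V|\le1/(4V)$. This range contains $s_e$ if and only if $\sum e_ia_i=t$, and it contains no other translate of $s_e$ by a multiple of $2M$. ∎

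Deciding whether such an $e$ exists is a form of Subset Sum. It is NP-complete, and counting the solutions is #P-complete.

## 2 The two algorithms

The first algorithm searches an interval. The second builds an interval whose bad cases are the solutions of (1).

Let $Q=2^{p-1}$. Shrink the interval on which $f$ is admissible so that neither $x$ nor $f(x)$ changes binade. After scaling by powers of 2 and changing signs, $f$ becomes a function $g$ on a closed interval $J\subset[1,2]$, with $1\le|g|\le2$ and $g''>0$. The inputs are the numbers $X/Q$ with $X$ an integer, and
$$d_p(f(x))=\|F(X)\|,\qquad\text{where } F(X)=Q\,g(X/Q)-\tfrac12 .$$
For $x^n$, at most $n$ such intervals cover $[1,2)$, and $F$ is a polynomial with rational coefficients on each.

In Sections 2 and 3, implied constants depend on $g$ only, and $\alpha\asymp\beta$ means that $\alpha/\beta$ lies between two positive constants. Thus $F''\asymp1/Q$ and $F'''=O(1/Q^2)$.

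The first algorithm is a variant of Lefèvre's method, organized around a rational approximation of the slope as in lattice-point counting [10]. Let $c_0=2+\max_J g''$.

**Algorithm 1** (Search$(A,B)$, for integers $A\le B$ in $QJ$).

1. $T:=\min(B-A+1,\lfloor Q^{1/3}\rfloor)$.
2. Find coprime $q,r$ with $1\le q\le T$ and $|qF'(A)-r|\le1/T$, by continued fractions.
3. Put $\varphi(X)=qF(X)-rX$. Let $\Omega$ be the maximum of $|\varphi(X)-\varphi(A)|$ over the integers of $[A,B]$.
4. If $\Omega>c_0$, return "close case".
5. For each integer $W$ with $|W-\varphi(A)|\le2\Omega+1$, minimize $|\varphi(X)-W|$ over the integers $X\in[A,B]$ with $q\mid rX+W$. Return the best $X$ found.

For the second algorithm, fix a fraction $u/v$ in lowest terms, with $v\ge1$, in the interior of $g'(J)$. Fix integers $q_0,r_0$ with $q_0u-r_0v=1$. For real $h$ put
$$q=q_0+vh,\qquad r=r_0+uh .$$
Then $qu-rv=1$ and $r/q=u/v-1/(vq)$. Once $q$ exceeds a constant, there is a unique $\xi=\xi(h)\in QJ$ with $F'(\xi)=r/q$. Define
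$$G(h)=qF(\xi)-r\xi,\qquad E(h)=G(h)+Mh^2 .$$

For integer $h$, the vectors $(q,r)$ and $(v,u)$ form a basis of $\mathbb Z^2$. In this basis the graph of $F$ near $\xi$ is almost a parabola. Its position relative to the lattice is given by $G(h)$ and $G'(h)$ modulo 1, and its opening by $G''(h)$. Such coordinates are classical [10], and viewing a short arc as a point in a space of lattices is in the spirit of [11].

We must give all three quantities prescribed values, with exponentially small error, by choosing one integer $h$ in polynomial time. This is possible because $E''$, $E'$ and $E$ can be adjusted on three very different scales, each step barely disturbing the previous ones.

**Algorithm 2** (Embed$(M,b,s_1,s_2,p)$).

1. $h_1:=$ the root of $E''(h)=0$.
2. $j:=$ an integer with $1\le j-E'(h_1)\le3$. Put $K(h)=E(h)-jh$.
3. $h_2:=$ the root $h>h_1$ of $K'(h)=0$.
4. $i:=$ an integer with $1\le i-b/(4M)-K(h_2)\le3$.
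5. $h_3:=$ the root $h>h_2$ of $K(h)=i-b/(4M)$.
6. $\chi:=(-1)^{r_0(1-j)+ui}$, and $h_4:=$ an even integer within 2 of $h_3+\chi M$.
7. With $q$ and $\xi$ taken at $h_4$, return integers $A$ and $B$ within 1 of $\xi+q(s_1-\frac12)$ and $\xi+q(s_2+\frac12)$ respectively.

The shift by $\chi M$ in step 6 decides on which side of a breakpoint the bad cases fall.

## 3 Analysis

### 3.1 Analysis of algorithm Search

**Theorem 2.** *Let $f(x)=x^n$, with $n\ge2$ fixed. Algorithm Search runs in time polynomial in $p$. If it returns an integer $X$, then $X$ minimizes $\|F(X)\|$ on $[A,B]$. This always happens when $B-A+1\le Q^{1/3}$. If it returns "close case", some integer $X\in[A,B]$ has $\|F(X)\|=O(Q^{-1/3})$.*

**Proof.** All values are rational and can be computed exactly. Since $\varphi$ is convex, the optimizations in steps 3 and 5 are done by bisection along an arithmetic progression. Step 5 treats $O(1)$ values of $W$.

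For integers $X,Y$ and $W=qY-rX$, we have $\varphi(X)-W=q(F(X)-Y)$. The interval contains every residue modulo $q$, so every integer $W$ arises in this way from some $X\in[A,B]$. Taking $W$ nearest to $\varphi(A)$ gives $|\varphi(X)-W|\le\Omega+\frac12$. The optimal $W$ therefore satisfies $|W-\varphi(A)|\le2\Omega+\frac12$, and step 5 is correct.

If $B-A+1\le Q^{1/3}$, Taylor's formula gives $\Omega\le1+qT^2\max g''/(2Q)\le c_0$.

Now suppose $\Omega>c_0$, so that $T\asymp Q^{1/3}$. Let $A'>A$ be the least real number with $|\varphi(A')-\varphi(A)|=1$. Since $\varphi''\asymp q/Q$, the second difference at $A$, $(A+A')/2$, $A'$ shows that $A'-A=O(\sqrt{Q/q})$. Hence, on $[A,\min(B,A'+q)]$,
$$|\varphi'|=O\bigl(1/T+\sqrt{q/Q}+q^2/Q\bigr)=O(Q^{-1/3}).$$
The function $\varphi$ takes an integer value $W$ at some point of $[A,A']$. Within distance $q$ of that point there is an integer $X\in[A,B]$ with $q\mid rX+W$. Then $\|F(X)\|\le|\varphi(X)-W|/q=O(Q^{-1/3})$. ∎

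This proves the first two lines of Table 1.

### 3.2 Analysis of algorithm Embed

**Theorem 3.** *For every admissible $f$ there is a constant $M_0$ with the following property. Let $M,b,s_1,s_2$ be as in Theorem 1, and let $Q\ge M^{40}$. Algorithm Embed runs in time polynomial in $p$ and returns an interval $[A,B]\subset QJ$ containing at most $MQ^{1/3}$ integers. The solutions $s$ of (1) correspond to distinct integers $X_s\in[A,B]$ such that:*

*(a) for each $X_s$ there is an integer $Y$ with*
$$0<(-1)^Y\bigl(F(X_s)-Y\bigr)\le M^2Q^{-5/12};$$

*(b) every other integer $X\in[A,B]$ satisfies $\|F(X)\|>Q^{-1/3}/M$.*

**Proof.** Put
$$\Lambda=(Q/M)^{1/3},\qquad \rho=(M/\Lambda)^{1/4}=M^{1/3}Q^{-1/12}\le M^{-3}.$$
We take $M_0$ large whenever a constant has to be absorbed.

*Derivatives.* Differentiating $F'(\xi)=r/q$ gives $\xi'=1/(q^2F''(\xi))$. Since $qF'(\xi)=r$,
$$G'=vF(\xi)-u\xi,\qquad G''=\Bigl(\frac{vr}{q}-u\Bigr)\xi'=-D,\qquad\text{where } D=\frac1{q^3F''(\xi)}\asymp\frac Q{q^3}.$$
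Moreover
$$-\frac{D'}{D}=\frac{3v}{q}+\frac{F'''(\xi)}{q^2F''(\xi)^2}=\frac{3v}{q}+O(q^{-2}).$$
We restrict $h$ to the half-line on which $q$ exceeds a sufficiently large constant. There $-D'\asymp D/q$, and $D$ decreases from a value of order $Q$ to $0$.

*The three roots.* Since $E''=2M-D$, the root $h_1$ exists and is unique, and $q(h_1)\asymp\Lambda$. Beyond $h_1$ the function $E'$ increases to infinity, so $h_2$ and $h_3$ also exist and are unique.

On $[h_1,h_1+\Lambda]$ we have $q\asymp\Lambda$ and $E'''\asymp M/\Lambda=\rho^4$. Therefore
$$E''(h)\asymp\rho^4(h-h_1),\qquad E'(h)-E'(h_1)\asymp\rho^4(h-h_1)^2 .$$
Since $\rho^{-2}=(\Lambda/M)^{1/2}$ is much smaller than $\Lambda$, this gives $h_2-h_1\asymp\rho^{-2}$.

On $[h_2,h_2+\rho^{-2}]$ we then have $K''=E''\asymp\rho^2$, so
$$K'(h)\asymp\rho^2(h-h_2),\qquad K(h)-K(h_2)\asymp\rho^2(h-h_2)^2 .$$
This gives $h_3-h_2\asymp\rho^{-1}$. As $M$ is much smaller than $\rho^{-1}$, we have $K'\asymp\rho$ and $E''\asymp\rho^2$ between $h_3$ and $h_4$.

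From now on $h=h_4$, and we have shown that
$$q\asymp\Lambda,\qquad D=2M+O(\rho^2),\qquad K'(h)=O(\rho),\qquad K(h)=i-\frac b{4M}+\kappa,\quad \chi\kappa\asymp M\rho .\tag{2}$$
In particular $B-A+1=O(M\Lambda)$, which is at most $MQ^{1/3}$. The point $\xi/Q$ is within $O(1/q)$ of the interior point of $J$ at which $g'=u/v$, so $[A,B]\subset QJ$.

*Running time.* Because $g''$ is bounded below, $\xi(h)$ can be computed to any accuracy in polynomial time by bisection on $g'$. The same then holds for $E$, $E'$ and $E''$. Each of $h_1,h_2,h_3$ is the root of a monotone function whose derivative, within distance 1 of the root, lies between $Q^{-O(1)}$ and $Q^{O(1)}$. So each can be computed to any accuracy in polynomial time by bisection. The slack in the choice of $j,i,h_4,A,B$ means that no exact comparison of real numbers is needed.

*Change of coordinates.* For $(X,Y)\in\mathbb Z^2$ put
$$S=uX-vY,\qquad W=qY-rX,\qquad\text{so that}\qquad X=qS+vW,\qquad Y=rS+uW .$$
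Then put
$$s=S+j-2Mh,\qquad w=W-i-jh+Mh^2 .$$
The map $(X,Y)\mapsto(s,w)$ is a bijection of $\mathbb Z^2$.

The real point $(\xi,F(\xi))$ has $(S,W)$-coordinates $(-G'(h),G(h))$. The coordinates relative to this point are, by (2),
$$\sigma=S+G'(h)=s+O(\rho),\qquad \omega=W-G(h)=w+\frac b{4M}-\kappa .\tag{3}$$
Let $\tau=(X-\xi)/q=\sigma+v\omega/q$. If $\tau=O(M)$, Taylor's formula at $\xi$ gives
$$q\bigl(Y-F(X)\bigr)=\omega-\frac{\tau^2}{2D}+O\Bigl(\frac{q^4M^3}{Q^2}\Bigr).\tag{4}$$
The remainder is $O(M/\Lambda^2)$, hence $O(\rho)$.

If also $\omega=O(M)$, then $\tau=s+O(\rho)$, and (2) gives $\tau^2/(2D)=s^2/(4M)+O(\rho)$. Substituting (3) in (4), we obtain
$$q\bigl(Y-F(X)\bigr)=\frac{4Mw+b-s^2}{4M}-\kappa+O(\rho).\tag{5}$$

*Proof of (a).* Let $s$ solve (1), put $w=(s^2-b)/(4M)=O(M)$, and let $(X_s,Y)$ be the corresponding point. By (3), $\omega=O(M)$ and $\tau=s+O(\rho)$. Thus $X_s\in[A,B]$, and different solutions give different $X_s$. By (5) and (2),
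$$\chi\bigl(F(X_s)-Y\bigr)\asymp M\rho/\Lambda=M^{5/3}Q^{-5/12}.$$

It remains to check that $\chi=(-1)^Y$. The integer $s$ is odd, so $8\mid s^2-b$ and $w$ is even. Since $h$ is even, $r\equiv r_0$, $S\equiv1-j$ and $W\equiv i$ modulo 2. Hence $Y\equiv r_0(1-j)+ui\pmod2$.

*Proof of (b).* Let $X\in[A,B]$ be an integer, and let $Y$ be an integer nearest to $F(X)$. If $|Y-F(X)|>1/q$ we are done. Otherwise $\tau=O(M)$, and (4) gives $\omega=O(M)$. So (5) applies, and $s=\tau+O(\rho)$ lies in $[s_1,s_2]$.

If $4Mw+b-s^2=0$, then $X=X_s$. If not, (5) gives
$$q\,|Y-F(X)|\ge\frac1{4M}-O(M\rho)\ge\frac1{5M}.$$
Finally, $1/(5Mq)\asymp M^{-2/3}Q^{-1/3}$ exceeds $Q^{-1/3}/M$. ∎

## 4 Correct rounding

### 4.1 Worst cases on an interval

**Theorem 4.** *Let $f$ be admissible and $0<\varepsilon<1/24$. Given $p$ and an interval $I$ containing at most $2^{(1/3+\varepsilon)p}$ floating-point numbers, it is NP-hard to distinguish*
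$$H_p(f,I)\ge\Bigl(\frac5{12}-\varepsilon\Bigr)p\qquad\text{from}\qquad H_p(f,I)<\Bigl(\frac13+\varepsilon\Bigr)p .$$
*Counting the inputs of $I$ that reach the first bound is #P-hard. Under the Exponential Time Hypothesis, the two cases cannot be distinguished in time $2^{o(\sqrt p)}$.*

**Notes:**

1. For $x^n$, a bad case can be checked in exact arithmetic. So the decision problem is in NP, which gives the last line of Table 1.
2. It is NP-hard to approximate $H_p(f,I)$ within any constant factor smaller than $5/4$.
3. Unless P = NP, the interval length $2^{p/3}$ of Lefèvre's method has the best possible exponent among polynomial-time methods that always return the worst case.
4. By Theorem 3(a), the bad cases we construct are not exact breakpoints. Excluding exact cases does not make the problem easier.
5. The constant $-\frac12$ in $F$ plays no role in the proofs of Theorems 2–4. Removing it gives the same results for the directed rounding modes.

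**Proof.** Apply Theorem 1 to an instance of Subset Sum, take $p=\lceil3/\varepsilon\rceil\lceil\log_2M\rceil$, and run Embed. Then $Q\ge M^{40}$ and $M\le2^{\varepsilon p/3}$. Consequently
$$MQ^{1/3}<2^{(1/3+\varepsilon)p},\qquad M^2Q^{-5/12}\le2^{-(5/12-\varepsilon)p}.$$
By Theorem 3, each solution of the instance gives exactly one input with $d_p\le2^{-(5/12-\varepsilon)p}$. All other inputs have $d_p>2^{-(1/3+\varepsilon)p}$. This proves the first two claims.

The standard reduction from 3-SAT to Subset Sum turns a formula with $L$ clauses into an instance with $m=O(L)$ and $\log V=O(L)$. Then $p=O(L^2)$. The Exponential Time Hypothesis excludes time $2^{o(L)}$ for 3-SAT [12]. ∎

### 4.2 Double rounding

A common way of evaluating a function is to round it first to a wider format. The hardness persists for this one specific program, even when $f(x)=x^2$ and the program is a multiplication followed by a conversion.

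**Theorem 5.** *Let $f$ be admissible, let $\lambda\in(1/3,5/12)$ be rational, and put $p'=p+\lfloor\lambda p\rfloor$. Given $p$ and $I$, it is coNP-hard to decide whether*
$$\mathrm{RN}_p\bigl(\mathrm{RN}_{p'}(f(x))\bigr)=\mathrm{RN}_p(f(x))$$
*for all floating-point numbers $x\in I$. For $x^n$, with $n\ge2$ fixed and $I\subset[1,2)$, the problem is coNP-complete.*

**Proof.** Use the previous reduction with $\frac13+\varepsilon<\lambda<\frac5{12}-\varepsilon$ and $M_0$ large. Measured in ulps of precision $p$, the exact value is $F(X)+\frac12$. The first rounding sends it to a breakpoint if $\|F(X)\|<2^{p-p'-1}$, and does not if $\|F(X)\|>2^{p-p'-1}$.

If (1) has no solution, no value is sent to a breakpoint. Rounding is monotone and breakpoints are representable in precision $p'$, so no value crosses one either. All results are then correct.

If $s$ is a solution, the value at $X_s$ is sent to $Y+\frac12$, and then to the even one of $Y$ and $Y+1$. By Theorem 3(a), the exact value is closer to the odd one, so the result is wrong. For $x^n$, such an input can be checked in polynomial time. ∎

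### 4.3 Worst cases over all inputs

The table in [1] has one entry for each $n$, and each entry covers a whole binade. A probabilistic argument predicts that the entry is close to $p$. We show that it is hard to tell whether this prediction holds for a given $n$. This result, unlike the previous ones, is conditional.

**Hypothesis L.** *There is a constant $c$ such that every nonzero number $\sum b_i\log a_i$, with positive integers $a_i$ and integers $b_i$ of total bit length $\sigma$, has absolute value at least $2^{-\sigma^c}$.*

This is a weak consequence of the Lang–Waldschmidt conjecture [13]. That conjecture is used in a similar way in [14], to compare products of powers.

**Theorem 6.** *Assume Hypothesis L and fix an integer $C\ge2$. Given $p$ in unary and $n$ in binary, it is NP-hard under randomized reductions to distinguish*
$$H_p(x^n,[1,2))\ge p^C\qquad\text{from}\qquad H_p(x^n,[1,2))\le p+7 .$$
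*The exponents $n$ produced have a number of bits polynomial in $p$.*

**Proof.** We reduce from Exact Cover. An instance is a $k\times m$ matrix $\Gamma$ with entries in $\{0,1\}$ and no zero column. It asks for $e\in\{0,1\}^m$ with $\Gamma e=\mathbf 1$. Any solution in nonnegative integers is automatically of this form. Let $\ell_1,\dots,\ell_m$ be the first odd primes, and take the least $p\ge\max(k,10)$ with $\prod\ell_i<2^p$.

Up to a power of 2, the inputs are the $2^{p-1}$ odd integers $X<2^p$. Put $\theta(X)=\log_2X$ and $\theta_i=\theta(\ell_i)$. The significand of $X^n$ is determined by $n\theta(X)\bmod1$.

Let $\mathcal B\subset\mathbb R/\mathbb Z$ consist of the binary logarithms of the $2^{p-1}$ breakpoints of a binade. It contains $\beta=\log_2(1+2^{-p})$. Put $\delta=2^{-2p-5}$. If $d_p(X^n)<2^{-p-7}$, then $n\theta(X)$ is within $\delta$ of $\mathcal B$. The $2\delta$-neighbourhood $\mathcal U$ of $\mathcal B$ has measure at most $2^{-p-4}$.

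*Equidistribution.* Let $\boldsymbol\theta$ be the vector of binary logarithms of $d\le m+1$ multiplicatively independent odd integers below $2^p$. Among any $N$ consecutive integers $n$, consider the proportion for which $n\boldsymbol\theta\bmod1$ lies in a given box. By the Erdős–Turán–Koksma inequality [15], for every integer $L\ge1$ it differs from the volume of the box by at most
$$\Bigl(\frac32\Bigr)^d\Bigl(\frac2{L+1}+\sum_{0<|\mathbf h|_\infty\le L}\frac1{2N\|\mathbf h\cdot\boldsymbol\theta\|}\Bigr).$$
Hypothesis L bounds each $\|\mathbf h\cdot\boldsymbol\theta\|$ from below. So the difference is at most $\Delta$ as soon as $\log N$ exceeds a fixed polynomial in $p$ and $\log(1/\Delta)$.

*Hitting a target.* Put $\eta=2^{-p^C-2p}$ and $\eta'=2^{-m-5}\eta$. By equidistribution there is an $N_0$ of polynomial length such that, for every $y\in\mathbb Q^m$, some $1\le n\le N_0$ has $\|n\theta_i-y_i\|\le\eta'$ for all $i$.

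Babai's algorithm [16] finds in polynomial time a lattice vector whose distance to a target is within a factor $2^{(m+1)/2}$ of the optimum, in dimension $m+1$. Apply it to the target $(y,0)$ and the lattice spanned by $\mathbb Z^m\times\{0\}$ and $(\theta_1,\dots,\theta_m,\eta'/N_0)$, with the $\theta_i$ rounded to within $2^{-m-2}\eta'/N_0$. It yields an integer $n(y)$ with
$$|n(y)|\le2^{m+2}N_0,\qquad \|n(y)\theta_i-y_i\|\le\eta/3\quad\text{for all } i .$$

*The reduction.* Draw $\alpha_1,\dots,\alpha_{k-1}$ independently and uniformly from $\mathbb R/\mathbb Z$, and define $\alpha_k$ by $\sum\alpha_j=\beta$. Put $\gamma_i=\sum_j\Gamma_{ji}\alpha_j$. Compute rationals $\tilde\gamma_i$ within $\eta/3$ of the $\gamma_i$, which needs only polynomially many random bits.

Let $R=4/\eta$ and $\Delta=2^{-2p-3}R^{-m}$. Take a power of two $N>2^{m+2}N_0$, of polynomial length, for which equidistribution holds with error $\Delta$. Draw $n_1$ uniformly from the integers of $(N,2N]$, and put $z_i=\lfloor R\{n_1\theta_i\}\rfloor/R$. Hypothesis L lets us compute these floors in polynomial time. Output $n=n_1+n(\tilde\gamma-z)$.

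Then $\|n\theta_i-\gamma_i\|\le\eta$ for all $i$. If $X=\prod\ell_i^{e_i}<2^p$, then $\sum e_i\le p$, so
$$\Bigl\|\,n\theta(X)-\sum_j(\Gamma e)_j\,\alpha_j\Bigr\|\le p\eta\le\delta .\tag{6}$$

*If an exact cover $e$ exists,* then $X=\prod\ell_i^{e_i}$ is an input and $n\theta(X)$ is within $p\eta$ of $\beta$. So $d_p(X^n)\le2^pp\eta\le2^{-p^C}$.

*If none exists,* we bound, for each odd $X<2^p$, the probability that $n\theta(X)$ is within $\delta$ of $\mathcal B$. There are three cases.

- $X=\prod\ell_i^{e_i}$ and $\Gamma e$ is not a multiple of $\mathbf 1$. The sum in (6) is uniformly distributed and has to lie in $\mathcal U$. The probability is at most $2^{-p-4}$.
- $X=\prod\ell_i^{e_i}$ and $\Gamma e=a\mathbf 1$, where $0\le a\le p$ and $a\ne1$. The sum in (6) is $a\beta$. For $a\ge2$, the number $(1+2^{-p})^a$ equals $1+a2^{-p}+t$ with $2^{-2p}\le t\le2^{-p-1}$. For $a=0$ it equals 1. In both cases it is at least $2^{-2p}$ away from every breakpoint. So $a\beta\notin\mathcal U$, and the probability is zero.
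- $X$ has a prime factor other than the $\ell_i$. Fix the $\alpha_j$. For each of the $R^m$ values of $z$, the integer $n-n_1$ is fixed. The event then confines $n_1(\theta_1,\dots,\theta_m,\theta(X))$ to $2^{p-1}$ boxes of total volume at most $2^{-p-4}R^{-m}$. By equidistribution, the probability is at most $2^{-p-4}+2^{p-1}R^m\Delta=2^{-p-3}$.

Summing over $X$, we get $H_p(x^n,[1,2))\le p+7$ with probability at least $15/16$. ∎

Two remarks delimit these results.

- The chains in Theorem 4 are shorter than the chains of about $p$ bits expected over a whole binade. The theorem therefore does not conflict with the heuristic algorithms of [3, 4, 5], which reach longer intervals by looking only for such chains. Theorem 6 does concern whole binades, but its exponents would overflow the usual formats.
- All statements are asymptotic in $p$. They give no lower bound for one particular format, such as double precision.

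## Conclusion

For every admissible function, a quadratic congruence can be placed, in polynomial time, on an arc of the graph with slightly more than $2^{p/3}$ inputs. As a result, finding the hardest-to-round case on a given interval is NP-hard, and checking a double rounding on an interval is coNP-hard. For $x^n$ with $n$ fixed, the search problem passes from P to NP-completeness at the exponent $1/3$, both in the size of the interval and in the length of the chain. Under Hypothesis L, randomized NP-hardness extends to whole binades when $n$ is part of the input.

For a fixed function, the complexity of searching an interval for chains of $\lambda p$ bits with $\lambda\ge5/12$ remains open. So does the gap between the conditional lower bound of Theorem 4 and the known running times $2^{O(p)}$.
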